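# PAIRING TWO SPANNING TREES BY EXCHANGES THAT ARE ADMISSIBLE IN BOTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Glover–Klingman theorems on order-constrained spanning trees rest on a pairing of the edges of two trees in which every pair is an admissible exchange for the first tree. We determine exactly how much of this pairing can be guaranteed when every pair must be admissible for both. If each tree has n edges outside the other, then ⌈2√(n+1)⌉ − 2 disjoint pairs always exist, and for every n there are two Hamiltonian paths that allow no more. The same bound is exact for regular matroids. Infinitely many of the extremal examples lie on the torus, whereas planar graphs always allow at least n/50 pairs. If the trees have orders K < K′ at a node, at least K′ − K disjoint pairs each transfer a link at that node to the tree of lower order, and this too is best possible.

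## 1. Introduction

Glover and Klingman [8] showed that local exchanges suffice to solve the problem P(K) of finding a minimum weight spanning tree with exactly K edges at node 0. Their primal and dual theorems both depend on one tool, Lemma 1 of their paper, taken from the companion note [9]. It says that the edges of T − T′ can be matched with those of T′ − T so that each pair, exchanged on its own, turns T into another spanning tree. Brualdi [4] had proved this for matroid bases.

The lemma says nothing about what the exchanges do to T′. One would like each pair to be *two-sided*, meaning that the trees can trade the two edges and both remain trees. Such a trade conserves the combined weight, so it carries optimality information from either tree to the other. It is also the natural move when a working network and a standby network must both stay connected.

Every edge of T − T′ belongs to some two-sided pair [4]. A complete pairing of this kind, whose existence for all bases is called base orderability, is well known to fail in the complete graph K₄ (see [12]). Copies of that example, joined at a node, lose a third of the pairs. In the positive direction, the only general bound we know is that of Kotlar and Ziv [11, Proposition 2.5]: two disjoint bases of rank at least two admit two disjoint two-sided pairs. The work on *sequences* of two-sided exchanges, such as [2, 5], lets the trees change after each step, and so does not provide a pairing for the original trees.

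This leaves a gap between a constant and a linear function in the following problem: *if |T − T′| = n, how many disjoint two-sided pairs must there be?*

Our principal result is that the answer is exactly

$$\lceil 2\sqrt{n+1}\,\rceil-2 .$$

Thus only a vanishing fraction of the pairing lemma can be made two-sided, even for two trees feasible for the same problem P(K). The example consists of two ways of scanning a rectangular array.

We also identify three circumstances in which the square-root loss does not occur.

* If the orders at node 0 differ by d, there are d disjoint two-sided pairs that each move a link at node 0 to the tree with fewer. This is special to the order constraint. It fails for the general red-blue constraint, to which the algorithms of [8] extend [7].
* If exchanges of two edges for two are also allowed, there are at least n/8 disjoint two-sided exchanges.
* In planar graphs there are at least n/50 disjoint two-sided pairs. This needs a global argument, since the extremal square arrays can be drawn on the torus.

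Section 2 proves the exact bound and the first two of these statements. Section 3 gives a labeling procedure that finds two-sided pairs, Section 4 treats planar graphs, and Section 5 turns to one-trees and matroids.

## 2. Notation and Results

Graphs are finite and may have parallel edges. Trees are identified with their edge sets, and the *order* of a node in a tree is its degree there. Throughout, T and T′ are spanning trees of one graph and n = |T − T′| ≥ 1. We write T[u,v] for the path in T from u to v, and T(f) for the path in T joining the ends of an edge f.

A pair e ∈ T − T′, f ∈ T′ − T is *two-sided* if T − e + f and T′ − f + e are both spanning trees. Equivalently,

$$e\in T(f)\quad\text{and}\quad f\in T'(e). \tag{1}$$

Any two distinct edges e ∈ T, f ∈ T′ satisfying (1) form a two-sided pair, because a common edge g has T(g) = T′(g) = {g}.

Let ν = ν(T,T′) be the largest number of two-sided pairs no two of which share an edge. Each pair is judged against the original trees. A *cover* is a set of edges meeting every two-sided pair. By König's theorem on bipartite matchings, ν is also the least size of a cover.

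Deleting the edges outside T ∪ T′ and contracting those of T ∩ T′ leaves the two-sided pairs unchanged and preserves planarity. We call the result the *reduced graph*. It has n + 1 nodes and is the disjoint union of two spanning trees.

The lower bounds of this section come from two lemmas.

**Lemma 1.** For any distinct nodes u and v, there are edges e ∈ T[u,v] and f ∈ T′[u,v] satisfying (1).

*Proof:* Let e₁, …, e_p and f₁, …, f_q be the edges of the two paths, listed from u. Let S_i be the node set of the component of T − e_i containing u. Then S₁ ⊂ … ⊂ S_p, and none of these sets contains v.

Let J(i) be the index of the first edge of T′[u,v] that leaves S_i. Then J is nondecreasing, and e_i ∈ T(f_j) for j = J(i). Reversing the roles of the trees gives a nondecreasing function I such that f_j ∈ T′(e_i) for i = I(j).

The map i ↦ I(J(i)) is a nondecreasing map of {1, …, p} into itself. Its iterates starting from 1 are therefore nondecreasing and reach a fixed point i. Take e = e_i and f = f_j with j = J(i). ∎

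For the second lemma, call sets X ⊆ T − T′ and Y ⊆ T′ − T a *two-sided exchange of size s* if |X| = |Y| = s ≥ 1 and both (T − X) ∪ Y and (T′ − Y) ∪ X are spanning trees.

In the reduced graph, let g = vz be an edge of either tree. Define π_v(g) to be the first edge of the path from v to z in the other tree. Then π_v maps the set of edges at v into itself, so it has a cycle. Each such cycle alternates between T and T′.

**Lemma 2.** In the reduced graph, the edges of a cycle of π_v of length 2s form a two-sided exchange of size s.

*Proof:* Each component of T − v is attached to v by exactly one edge of T. An edge f ∈ T′ at v joins v to the component attached by π_v(f). Hence replacing the T-edges of the cycle by its T′-edges reattaches each detached component exactly once, and gives a spanning tree. The same argument applies to T′. ∎

We can now state the lower bound and the example that meets it.

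**Theorem 1 (Lower Bound).** Let A ⊆ T − T′ and B ⊆ T′ − T satisfy (|A| + 1)(|B| + 1) ≤ n. Then some two-sided pair avoids A ∪ B.

*Proof:* Pass to the reduced graph. Label each node by its component in T − A together with its component in T′ − B. There are (|A| + 1)(|B| + 1) ≤ n possible labels and n + 1 nodes, so two nodes u and v receive the same label. Then T[u,v] avoids A and T′[u,v] avoids B. Lemma 1 supplies the pair. ∎

The use of double labels recalls Seidenberg's proof of the Erdős–Szekeres theorem [13], and the example below is modeled on the extremal arrays for that theorem.

**Theorem 2 (The Array Example).** Let a, b, n be positive integers with ab ≥ n + 1. There are edge-disjoint Hamiltonian paths T and T′ on n + 1 nodes with a cover consisting of at most a − 1 edges of T and at most b − 1 edges of T′.

*Proof:* Take an array with a rows and b columns, and write (i,j) for the cell in row i and column j. The nodes are the first n + 1 cells in reading order.

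* The path T visits the rows from top to bottom, traversing each from left to right.
* The path T′ visits the columns *from right to left*, traversing each from top to bottom.

If both paths join the same two nodes, use parallel edges. Call an edge of T *short* if it lies within a row, and an edge of T′ *short* if it lies within a column. The other edges are *long*. There are at most a − 1 long edges in T and at most b − 1 in T′. It suffices to show that no two short edges form a two-sided pair.

Let e join (i,j) to (i,j+1), and let f join (p,q) to (p+1,q). The path T′(e) descends column j + 1 from row i, takes a long edge to the top of column j, and descends to row i. Hence

$$f\in T'(e)\iff (q=j+1,\ p\ge i)\ \text{ or }\ (q=j,\ p<i). \tag{2}$$

The path T(f) runs from (p,q) to the end of row p, takes a long edge, and runs along row p + 1 to column q. Hence

$$e\in T(f)\iff (p=i,\ q\le j)\ \text{ or }\ (p=i-1,\ q>j). \tag{3}$$

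The first alternative of (2) has q > j and p ≥ i, which excludes both alternatives of (3). The second has q = j and p < i, which again excludes both. So (1) fails. ∎

For example, number the cells of a 3 × 3 array in reading order. The paths are 1 2 3 4 5 6 7 8 9 and 3 6 9 2 5 8 1 4 7, and the four edges 34, 67, 92, 81 form a cover.

**Corollary (Exact Value).** For every n ≥ 1, the minimum of ν(T,T′) over all pairs of spanning trees with |T − T′| = n is ⌈2√(n+1)⌉ − 2. For any K ≥ 1, the minimum is unchanged if both trees are required to have order K at node 0.

*Proof:* Take a least cover, with k edges in T and l in T′. Theorem 1 gives (k+1)(l+1) ≥ n + 1, so

$$\nu+2=(k+1)+(l+1)\ge 2\sqrt{n+1}.$$

Conversely, put s = ⌈2√(n+1)⌉, a = ⌈s/2⌉ and b = ⌊s/2⌋. Then ab = ⌊s²/4⌋ ≥ n + 1, and Theorem 2 gives ν ≤ s − 2.

For the last assertion, add a new node 0 and join it, by edges common to both trees, to one old node and to K − 1 new leaves. The reduced graph does not change. ∎

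For n ≥ 3 these examples have no parallel edges, since b ≥ 2 and the first two rows are full.

We next consider the exchanges of the dual theorem of [8], which raise the order at node 0. For these nothing is lost.

**Theorem 3 (Changing the Order).** Suppose T and T′ have orders K < K′ at node 0. Then there are K′ − K disjoint two-sided pairs e, f in which f ∈ T′ is incident to node 0 and e ∈ T is not. This number is best possible for all 1 ≤ K < K′.

*Proof:* Suppose there are fewer. By König's theorem, all pairs of the stated kind meet a set A ∪ B with |A| + |B| < K′ − K, where A consists of edges of T not at node 0 and B of edges of T′ at node 0.

Deleting node 0 and the edges A from T leaves K + |A| components. In T′ − B, node 0 has K′ − |B| > K + |A| neighbors. So two of these neighbors, u and v, lie in the same component. The path T[u,v] avoids both A and node 0, while T′[u,v] consists of two edges at node 0 outside B. Lemma 1 now gives a pair of the stated kind that avoids A ∪ B, a contradiction.

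If T′ is a star centered at node 0, then T has only K′ − K edges not at node 0, so the bound is attained. ∎

In particular, let T be optimal for P(K) and T′ optimal for P(K+1). A pair from Theorem 3 produces trees of orders K + 1 and K with the same combined weight, so both are optimal. This recovers the dual theorem of [8].

Theorem 3 depends on the constrained edges sharing a node. In a full a × b array, color red the long edges of T and the short edges of T′. Then T′ has (a−1)(b−1) more red edges than T, yet *no* two-sided pair increases the number of red edges in T. The known results on balancing a color between two trees or bases [1, 6] allow larger exchanges.

The primal theorem of [8] uses exchanges of two edges for two. Greene's theorem [10] places any two edges of T − T′ in a two-sided exchange of size two, but does not make different exchanges disjoint. Lemma 2 does. No condition on the order at node 0 is imposed here.

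**Theorem 4 (Double Exchanges).** There are at least n/8 mutually edge-disjoint two-sided exchanges, each of size one or two.

*Proof:* Work in the reduced graph. A tree has fewer nodes of order at least three than it has leaves. So more than n/2 nodes have order at most two in T. At each such node, Lemma 2 gives an exchange of size at most two using only edges at that node.

Every nonempty subgraph of a union of two trees has a node of degree at most three, so the graph is 4-colorable. Hence at least n/8 of these nodes are mutually nonadjacent, and their exchanges share no edge. ∎

## 3. A Labeling Procedure

The pair promised by Theorem 1 can be found without examining the n² candidates. Assume that the graph is reduced and that A and B satisfy the hypothesis of that theorem.

**Labeling Rule for a Two-Sided Pair**

1. Number the components of T − A and of T′ − B, and label each node by its two numbers. Radix sort the labels to find distinct nodes u and v with the same label.
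2. Let x₀, …, x_p and y₀, …, y_q be the nodes of T[u,v] and T′[u,v]. Label each node z by the index α(z) of the node x_i nearest to it in T, and by the index β(z) of the node y_j nearest to it in T′.
3. In one scan of each path, compute J(i) = min{j : α(y_j) ≥ i} for 1 ≤ i ≤ p, and I(j) = min{i : β(x_i) ≥ j} for 1 ≤ j ≤ q.
4. Starting with i = 1, replace i by I(J(i)) until it stops changing. Return the i-th edge of T[u,v] and the J(i)-th edge of T′[u,v].

The set S_i in the proof of Lemma 1 is {z : α(z) < i}, so I and J are the functions used there, and the procedure is valid. The value of i never decreases in Step 4. Each of the four steps therefore takes O(n) time.

## 4. Planar Graphs

Number the cells of a full a × b array 1, …, ab in reading order, where a, b ≥ 2. Modulo ab + 1, each step of T adds 1 and each step of T′ adds b. Thus T ∪ T′ is a subgraph of the quotient of the square lattice by the translations (x,y) with x + by ≡ 0 (mod ab + 1). This quotient lies on a torus. Taking a = b, we see that the bound of the Corollary is attained on the torus whenever n + 1 is a square. The plane is different.

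**Theorem 5 (Planar Graphs).** Any two spanning trees of a planar graph satisfy ν ≥ n/50. For every n there is a planar example with ν ≤ ⌈(n+1)/2⌉.

The example is Theorem 2 with b = 2 and a = ⌈(n+1)/2⌉. Apart from the one long edge of T′, all edges join cells whose numbers differ by 1 or 2. These edges form an outerplanar strip of triangles, and the remaining edge can be drawn in the outer face.

For the lower bound, we show that a small cover forces many fundamental cycles to be nested, in the graph and in its dual. We then show that a single edge of the cover can serve only three edges that are nested in both.

Let G be the reduced graph, drawn in the plane. Let G\* be its dual, also drawn in the plane, with its edges identified with those of G. Neither graph has loops or bridges. The complement of a spanning tree of G is a spanning tree of G\*, so T and T′ are spanning trees of G\* as well.

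For e ∈ T, let C(e) be the cycle that e closes with T′ in G, and let D(e) be the cycle that it closes with T′ in G\*. In G, the set D(e) is the cut between the two components of T − e. So for e ∈ T and f ∈ T′,

$$e,f\ \text{is two-sided}\iff f\in C(e)\cap D(e). \tag{4}$$

In particular, G and G\* have the same two-sided pairs, and everything proved below for G also holds for G\*.

Fix a cover Q with |Q| = ν. Call a node *plain* if it has degree four and meets no edge of Q. Call a face plain if it is a plain node of G\*. An edge of T is *good* if both its ends and both its faces are plain.

**Lemma 3.**

(a) The edges around a plain node v alternate between T and T′. If e and d are its two T-edges, then C(e) and C(d) meet only in v.

(b) At least n − 24ν edges of T are good.

*Proof:* If v meets no edge of Q, then by Lemma 2 the map π_v has no cycle of length two. Hence v has degree at least four. If v is plain, π_v must be a single cycle e → f → d → g → e, with e, d ∈ T and f, g ∈ T′.

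The paths T′(e) and T′(d) leave v by the different edges f and g, so C(e) and C(d) meet only in v. Two cycles in the plane that meet at just one point cannot cross there. Hence e is not opposite f in the cyclic order at v. The same argument for the cycles that f and g close with T shows that e is not opposite g. So e is opposite d, which proves (a).

At most 2ν nodes meet Q, and each has degree at least two. All other nodes have degree at least four, and the sum of deg(v) − 4 over all nodes is −4. So at most 4ν of the other nodes have degree above four. The number t of nodes that are not plain is therefore at most 6ν.

Plain nodes have order two in T. The orders in T of the remaining nodes thus sum to 2n − 2(n + 1 − t) ≤ 12ν. So at most 12ν edges of T have an end that is not plain. The same bound in G\* gives (b). ∎

Let e and d be the two T-edges at a plain node v. Say that the ordered pair (e,d) is *nested at v* if all of C(e) except v lies strictly inside C(d). We call e its *inner* edge and d its *outer* edge.

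**Lemma 4.** Every good edge is the outer edge of a nested pair.

*Proof:* Let d = uv be good, with faces F and H. Write g(u,F) for the edge next to d at the corner of F at u, and similarly for the other three corners. By Lemma 3(a), applied in G and G\*, these edges are the T′-edges at u and v and the T′-edges of F and H.

The cycle D(d) contains one of g(u,F) and g(v,F). Neither of these edges is in Q, and neither is d. So by (4), the cycle C(d) cannot contain both. Likewise it cannot contain both g(u,H) and g(v,H). Since C(d) has exactly one T′-edge at each of u and v, we may name the faces so that it contains g(u,F) and g(v,H).

At u, the two edges of C(d) bound a corner of F. The other T-edge at u therefore starts on the side of C(d) that does not contain F. Similarly, the other T-edge at v starts on the side that does not contain H. The faces F and H lie on opposite sides of C(d), so one of these two edges, say e, starts inside. By Lemma 3(a), C(e) meets C(d) only at the common end of e and d. Hence (e,d) is nested. ∎

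**Lemma 5.** Let (e₁,d₁) and (e₂,d₂) be nested at distinct nodes v₁ and v₂. Suppose that an edge f ∈ T′ lies on both C(e₁) and C(e₂). Then, after possibly interchanging the subscripts, C(e₁) contains both T′-edges at v₂, and C(d₂) contains both T′-edges at v₁.

*Proof:* Let m be an interior point of the edge f. It lies strictly inside both C(d₁) and C(d₂). For i = 1, 2, the part of T′(e_i) from m to v_i meets T′(d_i) only in v_i. So the path in T′ from m to any node of T′(d_i) passes through v_i.

We claim that C(d₁) and C(d₂) have a common node. If not, they are disjoint closed curves whose interiors meet. Then one, say C(d₁), lies inside the other, and v₂ is strictly outside C(d₁). Write e₂ = v₂z.

The path in T′ from m to v₂ goes from inside C(d₁) to outside, so it contains a node of T′(d₁). As f ∉ T′(d₁), the whole of T′(d₁) lies in the component of T′ − f containing v₂. Since f ∈ T′(e₂), the node z lies in the other component. Hence the path in T′ from m to z misses C(d₁), and z is strictly inside C(d₁). The edge e₂ then joins a node strictly inside C(d₁) to a node strictly outside, which is impossible. This proves the claim.

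Let w be a common node. The path in T′ from m to w passes through both v₁ and v₂. Choose the subscripts so that v₂ comes first. Then v₂ lies strictly between m and v₁, so it is an internal node of T′(e₁). This gives the first assertion.

Also v₁ lies on T′[v₂,w], which is part of T′(d₂). If v₁ were an end of T′(d₂), then d₂ would join v₂ to v₁, and would equal e₁ or d₁. But v₂ is not an end of e₁, being internal to T′(e₁). Nor is it an end of d₁, since C(e₁) and C(d₁) meet only in v₁. So v₁ is an internal node of T′(d₂), which gives the second assertion. ∎

Whichever way the subscripts fall, the hypotheses of Lemma 5 imply that

$$\text{both } T'\text{-edges at } v_2 \text{ lie in } C(e_1)\cup C(d_1). \tag{5}$$

*Proof of the lower bound in Theorem 5:* Name the trees so that |Q ∩ T′| ≤ ν/2.

No edge e is the inner edge of two nested pairs. Such pairs would be nested at the two ends of e. Lemma 5, with e₁ = e₂ = e, would then place two T′-edges of C(e) at one end of e, which is impossible.

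By Lemmas 3(b) and 4, at least n − 24ν edges of T are therefore inner edges in G. The same holds in G\*. So the set Z of edges that are inner in both graphs satisfies

$$|Z|\ge n-48\nu. \tag{6}$$

By Lemma 1, applied to its two ends, each e ∈ Z forms a two-sided pair with some f ∈ T′. Since e meets a plain node, e ∉ Q, and so f ∈ Q ∩ T′. We show that each f serves at most three edges of Z.

Suppose distinct edges e₁, e₂ ∈ Z both form two-sided pairs with f. For i = 1, 2, let e_i be inner at the node v_i of G, and let (e_i,h_i) be nested at the node F_i of G\*. By (4), f lies on C(e₁), C(e₂), D(e₁) and D(e₂). Lemma 3(a) then shows that v₁ ≠ v₂ and F₁ ≠ F₂.

By Lemma 5 we may assume that C(e₁) contains both T′-edges at v₂. Let g be the T′-edge next to e₂ at the corner of F₂ at v₂. None of g, e₁, h₁ is in Q. We deduce in turn:

1. g ∈ C(e₁), and so g ∉ D(e₁) by (4).
2. g is a T′-edge of F₂, and so g ∈ D(h₁) by (5) applied in G\*.
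3. g ∉ C(h₁), by (4) again.

The boundary of F₁ has even degree at every node, and its only T-edges are e₁ and h₁. It is therefore the symmetric difference of the fundamental cycles C(e₁) and C(h₁). By the first and third deductions it contains g. Thus the distinct faces F₁ and F₂ share an edge of T′.

A plain face has only two T′-edges, so at most three edges of Z are paired with f. Together with (6), this gives n − 48ν ≤ 3ν/2, and hence ν ≥ n/50. ∎

We have not determined the best constant for planar graphs. By Theorem 5 it lies between 1/50 and 1/2.

## 5. One-Trees and Matroid Extensions

A one-tree consists of two edges at a special node together with a spanning tree on the other nodes. Every traveling salesman tour is a one-tree, and is order-constrained in the sense of [8].

Consider two edge-disjoint tours on N nodes. A trade of one edge for one that leaves two one-trees either takes place at the special node or is a two-sided pair for the two remaining paths. The special node contributes exactly two disjoint trades. By the Corollary, there are at least ⌈2√(N−1)⌉ disjoint trades in all. For N = a² + 1 with a ≥ 2, equality holds for the tours with steps 1 and a modulo N, because deleting the special node leaves the a × a array.

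For bases of a matroid, define two-sided pairs and ν as before. A matroid is *regular* if it has a totally unimodular representation. We use the standard facts that minors of regular matroids are regular, and that such a representation can be chosen with any given basis as an identity matrix [12].

**Theorem 6 (Matroids).** If T and T′ are bases of a regular matroid and |T − T′| = n ≥ 1, then ν ≥ ⌈2√(n+1)⌉ − 2, and this is best possible for every n. Without regularity the bound fails: over every field, and for every n ≥ 2, there is a representable matroid with two disjoint bases of size n and ν ≤ 2.

*Proof:* After deletion and contraction, the matroid has a totally unimodular representation [I | M], with the columns of I indexed by T and those of M by T′. The matrix M is nonsingular, and by Cramer's rule M⁻¹ also has entries 0, ±1. Put

$$W_{ef}=M_{ef}\,(M^{-1})_{fe}.$$

This matrix is known as the relative gain array of M [3]. Its nonzero entries correspond exactly to the two-sided pairs. Since MM⁻¹ = M⁻¹M = I, all its row and column sums equal 1.

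Let a cover consist of k rows A and l columns B. Summing all entries of W gives

$$n=k+l-\sum_{e\in A,\ f\in B}W_{ef}\le k+l+kl .$$

So (k+1)(l+1) ≥ n + 1, and the bound follows as in the Corollary. Graphic matroids are regular, so Theorem 2 shows that it is attained.

For the last assertion, let M be the n × n matrix whose entries are all 1, except for zeros in the diagonal positions 2, …, n. The Schur complement of its (1,1) entry is −I. Hence M is nonsingular over every field, and the lower right (n−1) × (n−1) block of M⁻¹ is −I. The corresponding block of M has zero diagonal. So W vanishes outside its first row and first column, and these form a cover of size two. ∎

Thus the bound of two in [11] is exact even for binary matroids. The guarantee rises to ⌈2√(n+1)⌉ − 2 for graphs and regular matroids, and becomes linear in the plane.

## References

1. Akrami, H., S. Liu, R. Raj, and L. A. Végh, "Matroids are Equitable," arXiv:2507.12100, 2025.
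2. Bérczi, K., B. Mátravölgyi, and T. Schwarcz, "Reconfiguration of Basis Pairs in Regular Matroids," arXiv:2311.07130, 2023.
3. Bristol, E. H., "On a New Measure of Interaction for Multivariable Process Control," *IEEE Transactions on Automatic Control* 11, 133–134, 1966.
4. Brualdi, R. A., "Comments on Bases in Dependence Structures," *Bulletin of the Australian Mathematical Society* 1, 161–167, 1969.
5. Farber, M., B. Richter, and H. Shank, "Edge-Disjoint Spanning Trees: A Connectedness Theorem," *Journal of Graph Theory* 9, 319–324, 1985.
6. Fekete, Z. and J. Szabó, "Equitable Partitions into Spanning Trees in a Graph," *Electronic Journal of Combinatorics* 18, 2011.
7. Gabow, H. N. and R. E. Tarjan, "Efficient Algorithms for a Family of Matroid Intersection Problems," *Journal of Algorithms* 5, 80–131, 1984.
8. Glover, F. and D. Klingman, "Finding Minimum Spanning Trees with a Fixed Number of Links at a Node," Research Report CS 169, Center for Cybernetic Studies, University of Texas, 1974.
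9. Glover, F. and D. Klingman, "A Note on Admissible Exchanges in Spanning Trees," MSRS 74-3, University of Colorado, 1974.
10. Greene, C., "A Multiple Exchange Property for Bases," *Proceedings of the American Mathematical Society* 39, 45–50, 1973.
11. Kotlar, D. and R. Ziv, "On Serial Symmetric Exchanges of Matroid Bases," arXiv:1110.1826, 2011.
12. Oxley, J., *Matroid Theory*, second edition, Oxford University Press, 2011.
13. Seidenberg, A., "A Simple Proof of a Theorem of Erdős and Szekeres," *Journal of the London Mathematical Society* 34, 352, 1959.
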